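# The length of honest confidence intervals for degenerate $U$-statistics on row-column exchangeable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $U$-statistic on a dissociated row-column exchangeable matrix, with both dimensions of order $N$, converges at rate $N^{-d/2}$, where $d$ is its principal degree. We ask how much of this rate can be used by a confidence interval with uniform coverage. For every law and every non-constant square-integrable kernel, an interval that keeps a level above $1/2$ under small perturbations of the law has expected length at least of order $N^{-\kappa}$. The exponent $\kappa$ is a weighted vertex cover number of the support graphs. It equals $1$ for all stars and $7/4$ for the path on four vertices, and it is smaller than $d/2$ whenever $d\ge3$ is odd and a principal support graph is connected. We then prove upper bounds at any given latent block model with a finite alphabet and positive probabilities. There, the order $N^{-\kappa}$ is attained for every kernel if coverage is required over graphons that are bounded mixtures of products. If coverage is required over all dissociated laws, it is attained when $d\le5$ or when the kernel has at most two rows or two columns, and the order $N^{-5\kappa/6}$ is attained for every kernel.

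**Keywords:** degenerate $U$-statistics, row-column exchangeability, honest confidence intervals, vertex covers, signed subgraph densities.

## Introduction

Let $Y$ be an infinite dissociated row-column exchangeable (RCE) matrix with law $P$. We observe its first $m$ rows and $n$ columns, where $N=m+n\to\infty$ and $m/N\to\rho\in(0,1)$. Let $h$ be a function of a $p\times q$ matrix, invariant under permutations of the rows and of the columns. The average $U_N$ of $h$ over all observed $p\times q$ submatrices is an unbiased estimator of
$$\theta(P)=\mathbb E_P[h(Y_{[p],[q]})].$$
Le Minh (2024) decomposed $U_N$ into orthogonal terms indexed by bipartite graphs. If the smallest graphs with a non-zero term have $d$ vertices, then $U_N-\theta(P)$ is of order $N^{-d/2}$. If these graphs are connected, the limit is Gaussian.

**Motivation.** In the conclusion of that paper, degeneracy ($d>1$) is presented as a source of shorter confidence intervals. However, $d$ depends on the unknown law, and an arbitrarily small perturbation can bring it back to $1$. Call an interval $\mathcal I_N$ *honest* over a class $\mathcal P$ if
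$$P(\theta(P)\in\mathcal I_N)\ge1-\alpha\qquad\text{for all }P\in\mathcal P,$$
where $\alpha\in(0,1/2)$ is fixed. The largest possible benefit of degeneracy at a law $P_0$ is measured by
$$\mathcal L_N(P_0,\mathcal P)=\inf\big\{\mathbb E_{P_0}|\mathcal I_N|:\ \mathcal I_N\text{ is honest over }\mathcal P\big\}.$$
The infimum runs over all procedures, including those designed for $P_0$.

**Preview of running examples.** In both examples, the entries are i.i.d. uniform signs under $P_0$, and $U_N$ is asymptotically Gaussian.

*Example A (Star).* For $h=Y_{11}Y_{12}$, the rate is $N^{-3/2}$. Give each row, with probability $\epsilon/N$, entries of mean $1/2$. Usually no such row is observed, but $\theta$ has moved by an amount of order $N^{-1}$.

*Example B (Path).* For the symmetrization of $Y_{11}Y_{12}Y_{22}$, the rate is $N^{-2}$. Attach a hidden sign $s_j$ to column $j$. Give the entries of ordinary rows the mean $\epsilon N^{-3/4}s_j$, and those of a fraction $\epsilon/N$ of the rows the mean $(1+s_j)/4$. Neither change can be reliably detected. Together they move $\theta$ by an amount of order $N^{-7/4}$.

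**Contribution.** We define the *cover index* $\kappa\le d/2$ of a $U$-statistic and prove a lower bound of order $N^{-\kappa}$ at every dissociated RCE law (Theorem 2.1). At positive latent block models on a finite alphabet, we show that this bound is sharp for every kernel over a nonparametric class of mixtures (Theorem 3.1). At the same models, it is sharp over all dissociated laws if $d\le5$ or $\min(p,q)\le2$. In the remaining cases, we determine the exponent over all laws within a factor $5/6$. The upper bounds rest on an inequality between signed subgraph densities, in which $\kappa$ appears as the exponent (Proposition 3.2).

**Relation to prior work.** The graph decomposition originates in Janson and Nowicki (1991). Chatterjee, Dan and Bhattacharya (2024) built confidence sets for possibly degenerate motif densities at a fixed graphon. For the mean of a two-way array, Menzel (2021, Prop. 4.1) showed that the limit law cannot be estimated uniformly. That obstruction does not affect the rate, since $\kappa=d/2$ when $d\le2$.

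The closest work is Le Minh (2026). It proves that studentized intervals are uniformly valid across degeneracy orders, under a contraction condition and a uniform bound on the kurtosis of every graph projection. We study what any procedure can achieve without these assumptions. We know of no earlier lower bound in this setting that is of larger order than $N^{-d/2}$.

Several of our tools are classical. The two-point reduction and the benchmark $\mathcal L_N$ follow Low (1997) and Cai and Low (2004). The use of rare events goes back to Bahadur and Savage (1956), and the second moment computation is of the type found in Ingster and Suslina (2003). Perturbations designed to isolate one term of a subgraph expansion appear in Jain, Michelen and Wei (2023). Signed densities were compared by Lovász (2010) and by Bangachev and Bresler (2025), whose main results concern four families of block models. Our inequality is proved with the entropy form of Hölder-type inequalities (Carlen and Cordero-Erausquin, 2009) and the principal partition of a supermodular function (Fujishige, 1980).

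**Summary and outline.** Section 1 defines the cover index. Sections 2 and 3 contain the lower and upper bounds, and Section 4 returns to the examples. Auxiliary results are proved in the appendices. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

## 1. Support graphs and the cover index

In this section, we recall the decomposition and introduce the exponent used in the rest of the paper.

### 1.1 The graph decomposition

Fix a law $P_0$ and an Aldous–Hoover–Kallenberg (AHK) representation $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$, with independent uniform variables. Throughout, $h$ is square-integrable and not almost surely constant under $P_0$.

A subgraph $G\subseteq K_{p,q}$ has row vertices $V_1(G)$, column vertices $V_2(G)$ and edges $E(G)$. We write $v(G)$ for its number of vertices and $I(G)$ for its set of isolated vertices. Let $L_2(G)$ be the space of square-integrable functions of the $\xi_i$, $\eta_j$ and $\zeta_{ij}$ indexed by its vertices and edges. Let $L_2^*(G)$ be the subspace orthogonal to $L_2(F)$ for every proper subgraph $F$.

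By Le Minh (2024, Sec. 2), $L_2(K_{p,q})$ is the orthogonal sum of the spaces $L_2^*(G)$. We denote by $p^G$ the projection of $h$ on $L_2^*(G)$. A *support graph* is a non-empty $G$ with $p^G\ne0$. The *principal* support graphs are those with the least number $d$ of vertices, and $\mathbb V[U_N]\asymp N^{-d}$.

**Lemma 1.1.** *Suppose that $\Pi\in L_2(G)$ has zero integral in the variable of each edge and of each isolated vertex, the other variables being fixed. Then $\Pi\in L_2^*(G)$.*

*Proof.* A proper subgraph of $G$ omits an edge or an isolated vertex. ∎

We also use Bonami's inequality (O'Donnell, 2014, Thm. 9.21). A polynomial $Z$ of degree $k$ in independent uniform signs satisfies $\|Z\|_s\le(s-1)^{k/2}\|Z\|_2$ for $s\ge2$.

### 1.2 The cover index

A *leaf* is a vertex of degree one.

**Definition 1.2.** Give an edge $e$ the cost $c_e=1/2$, $3/4$ or $1$, according as zero, one or two of its endpoints are leaves. Set
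$$\kappa(G)=\frac{|I(G)|}2+\min_S\Big\{|S|+\sum_{e:\ e\cap S=\emptyset}c_e\Big\},\tag{1}$$
where $S$ ranges over the sets of non-isolated vertices. The *cover index* $\kappa$ of $U_N$ at $P_0$ is the minimum of $\kappa(G)$ over all support graphs, principal or not.

We call $G$ *thin* if every row vertex has at most two neighbors that are not leaves, or if every column vertex has this property. All subgraphs of $K_{p,q}$ are thin when $\min(p,q)\le2$.

**Proposition 1.3.**

1. *We have $\kappa(G)\le v(G)/2$, and $\kappa(G)\ge1$ if $v(G)\ge2$. If $G$ has no isolated vertex, then $\kappa(G)\le\min(|V_1(G)|,|V_2(G)|)$.*
2. *If all degrees are at least two, then $2\kappa(G)$ is the largest number of edges in a subgraph of maximum degree at most two. In this case, $\kappa(G)=v(G)/2$ if and only if the vertices can be covered by disjoint cycles.*
3. *If $G$ is not thin, then $\kappa(G)\ge3$.*

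| Graph $G$ | $v(G)/2$ | $\kappa(G)$ |
|---|---|---|
| $k$ disjoint edges | $k$ | $k$ |
| Star $K_{1,k}$, $k\ge2$ | $(k+1)/2$ | $1$ |
| Path on $4$ vertices | $2$ | $7/4$ |
| Path on $k\ge5$ vertices | $k/2$ | $(k-1)/2$ |
| Cycle on $2k$ vertices | $k$ | $k$ |
| $K_{r,s}$, $2\le r\le s$ | $(r+s)/2$ | $r$ |

*Table 1: Some cover indices.*

## 2. Lower bound

In this section, $P_0$ is an arbitrary dissociated RCE law. We turn a minimizer in (1) into a perturbation of $P_0$.

### 2.1 Statement

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$, there are $c>0$ and dissociated RCE laws $P_N$ such that:*

1. *$|\theta(P_N)-\theta(P_0)|\ge cN^{-\kappa}$;*
2. *the laws of the observed matrix under $P_N$ and $P_0$ are within $\varepsilon$ in total variation;*
3. *the density of a $p\times q$ submatrix under $P_N$ with respect to $P_0$ lies in $[1-\varepsilon,1+\varepsilon]$.*

*Every interval that is honest over $\{P_0,P_N\}$ satisfies*
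$$P_0\big(|\mathcal I_N|\ge cN^{-\kappa}\big)\ge1-2\alpha-\varepsilon.$$

By property 3, the perturbation changes each absolute moment of $h$ by a factor of at most $1+\varepsilon$. The obstruction is therefore not caused by heavy tails of the kernel.

**Corollary 2.2.** *Suppose that $\kappa<d/2$. This holds if $d\ge3$ is odd and some principal support graph is connected. Let $\mathcal I_N$ contain $U_N$ and have length $O_P(N^{-d/2})$ under $P_0$. Then its infimal coverage over the dissociated RCE laws under which $h$ is square-integrable tends to zero.*

*Proof.* The sufficient condition follows from Proposition 1.3(1). Under $P_0$, all points of $\mathcal I_N$ are within $o_P(N^{-\kappa})$ of $\theta(P_0)$. Hence $P_N(\theta(P_N)\in\mathcal I_N)\le\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. ∎

### 2.2 Construction of the perturbation

Among the support graphs with $\kappa(G)=\kappa$, choose one with the fewest vertices. Write $E=E(G)$ and $I=I(G)$, and let $S$ attain the minimum in (1).

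Products of bounded functions of single AHK variables span a dense subspace of $L_2(G)$. One such product is therefore not orthogonal to $p^G$. Centering the factor of an edge or of an isolated vertex changes the product by an element of $L_2(F)$ for some $F\subsetneq G$, so it preserves the inner product with $p^G$. We center all these factors, attach each remaining vertex factor to an incident edge, and rescale. This gives
$$\Pi=\prod_{e=(i,j)\in E}\psi_e(\xi_i,\eta_j,\zeta_{ij})\prod_{v\in I}\chi_v,\qquad \mathbb E_{P_0}[h\Pi]\ne0.\tag{2}$$
Here $\psi_e(x,y,z)=f_e(x)g_e(y)\chi_e(z)$, and $\chi_v$ is evaluated at the variable of $v$. All factors are bounded by $1$, and $\int\chi_e=\int\chi_v=0$.

For a small $\epsilon>0$, we introduce parameters $t=(t_x)_{x\in E\cup S\cup I}$ in the box $\prod_x[0,\tau_x]$, where
$$\tau_x=\begin{cases}\epsilon N^{-1}&x\in S,\\ \epsilon N^{-1/2}&x\in I,\\ \epsilon&x\in E,\ x\cap S\ne\emptyset,\\ \epsilon N^{-c_x}&x\in E,\ x\cap S=\emptyset.\end{cases}$$
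By (1), we have $\prod_x\tau_x=\epsilon^{|E|+|S|+|I|}N^{-\kappa}$. The law $P_t$ is defined in three steps.

- Each row $i$ independently receives marks $(a_e(i))_{e\in E}$. The groups $(a_e(i))_{e\ni v}$, for $v\in V_1(G)\setminus I$, are independent. If $v\in S$, all marks of the group equal a single Bernoulli$(t_v)$ variable. Otherwise, the group is uniform over the sign vectors with product $1$. In particular, the mark of a leaf outside $S$ equals $1$. Columns receive marks $b_e(j)$ in the same way.
- Independently of the marks, the $\xi_i$ are i.i.d. with density $1+\sum_{v\in I\cap V_1(G)}t_v\chi_v$. The $\eta_j$ are drawn likewise.
- Given these variables, the $\zeta_{ij}$ are independent with densities
$$1+\sum_{e\in E}t_e\,a_e(i)\,b_e(j)\,\psi_e(\xi_i,\eta_j,\cdot),$$
and $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$.

For small $\epsilon$, all these densities are positive. The law $P_t$ is dissociated and RCE, and $t=0$ gives $P_0$. We need two lemmas, proved in Appendix B.

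**Lemma 2.3.** *The function $t\mapsto\theta(P_t)$ is a polynomial that does not depend on $N$. Its coefficient of $\prod_xt_x$ is non-zero.*

**Lemma 2.4.** *For small $\epsilon$ and every $t$ in the box, the laws of the observed matrix under $P_t$ and $P_0$ are within $C\epsilon$ in total variation, where $C$ depends only on $p$ and $q$.*

*Proof of Theorem 2.1.* Substitute $t_x=\tau_xs_x$ in $\theta(P_t)-\theta(P_0)$. By Lemma 2.3, we obtain a polynomial in $s$ of bounded degree, with one coefficient of order $N^{-\kappa}$. Norms on a finite-dimensional space are equivalent, so its absolute value is at least $cN^{-\kappa}$ at some point of the unit cube. Let $P_N$ be the corresponding law. This proves property 1.

For small $\epsilon$, Lemma 2.4 gives property 2. The density of the AHK variables of a $p\times q$ submatrix is an average of products of $p+q+pq$ factors $1+O(\epsilon)$, which gives property 3.

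Finally, under $P_0$, an honest interval contains $\theta(P_0)$ with probability at least $1-\alpha$. It contains $\theta(P_N)$ with probability at least $1-\alpha-\varepsilon$. A union bound concludes the proof. ∎

## 3. Upper bounds at latent block models

In this section, we construct honest intervals and compare their length with the lower bound.

### 3.1 Statement

Let the entries take values in a finite set $\mathcal A$. In a *positive latent block model*, rows have i.i.d. classes $z_i\in[K]$ with probabilities $\mu_k>0$, and columns have i.i.d. classes $z'_j\in[L]$ with probabilities $\nu_l>0$. Given the classes, the entries are independent, and $Y_{ij}=a$ with probability $\pi_{z_iz'_j}(a)>0$.

We merge classes with identical profiles. We use the natural AHK representation, in which $z_i$ is a function of $\xi_i$, $z'_j$ is a function of $\eta_j$, and $Y_{ij}$ is a function of $(z_i,z'_j,\zeta_{ij})$.

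Call a function of $(x,y)$ a *$\Lambda$-mixture* if it has the form
$$\int f_\omega(x)g_\omega(y)\,\lambda(d\omega),\qquad |f_\omega|,|g_\omega|\le1,$$
for a measure $\lambda$ of mass at most $\Lambda$. Let $\mathcal R$ be the class of all dissociated RCE laws on $\mathcal A$. Let $\mathcal R_\Lambda$ consist of those having an AHK representation in which $\mathbb P(Y_{11}=a\mid\xi_1,\eta_1)$ is a $\Lambda$-mixture for every $a$. This class contains all block models with at most $\Lambda$ row classes, whatever their proportions, as well as graphons of infinite rank.

**Theorem 3.1.** *Let $P_0$ be a positive latent block model with $K$ row classes, and let $h$ be a non-constant kernel.*

1. *For every fixed $\Lambda\ge2K$, we have $\mathcal L_N(P_0,\mathcal R_\Lambda)\asymp N^{-\kappa}$.*
2. *If $\kappa\le5/2$, or if all support graphs are thin, then $\mathcal L_N(P_0,\mathcal R)\asymp N^{-\kappa}$. This covers the cases $d\le5$ and $\min(p,q)\le2$.*
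3. *For every kernel, $cN^{-\kappa}\le\mathcal L_N(P_0,\mathcal R)\le CN^{-5\kappa/6}$.*

### 3.2 An inequality for signed densities

Let $x$ and $y$ be independent variables in standard probability spaces, and let $\Delta(x,y)\in[-1,1]$. If each edge of $G$ carries such a function $\Delta_e$, set
$$t(G)=\mathbb E\prod_{e=(u,v)\in E(G)}\Delta_e(x_u,y_v),$$
where the $x_u$ and $y_v$ are independent copies of $x$ and $y$. We write $t(G,\Delta)$ when every $\Delta_e$ equals $\Delta$.

Let $\bar\Delta_1(x)=\mathbb E_y\Delta(x,y)$ and $\bar\Delta_2(y)=\mathbb E_x\Delta(x,y)$. With $J=4\max(p,q)$, define
$$\delta(\Delta)=\max\Big\{|\mathbb E\Delta|,\ \mathbb E|\bar\Delta_1|^{4/3},\ \mathbb E|\bar\Delta_2|^{4/3},\ \max_{j=2,4,\dots,J}t(K_{j,j},\Delta)^{1/j}\Big\}.$$

**Proposition 3.2.** *Let $G\subseteq K_{p,q}$ have no isolated vertex. Suppose that $\delta(\Delta_e)\le\delta$ for every edge, where $0<\delta\le1$. Then*
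$$|t(G)|\le\delta^{5\kappa(G)/6}.$$
*If $G$ is thin, then $|t(G)|\le\delta^{\kappa(G)}$. If every $\Delta_e$ is a $\Lambda$-mixture with $\Lambda\ge1$, then $|t(G)|\le(\Lambda^q\delta)^{\kappa(G)}$.*

The proof is given in Appendix C.

*Remark.* The bound $|t(G)|\le C\delta^{\kappa(G)}$ can fail without either assumption. On $\mathbb F_2^k$, with $D=2^k$, take $\Delta(x,y)=D^{-1/8}(-1)^{x\cdot y}$. Then $t(K_{j,j},\Delta)=D^{-1-j^2/8}$ and $\delta(\Delta)=D^{-3/4}$. Thus $t(K_{3,3},\Delta)=\delta(\Delta)^{17/6}$, whereas $\kappa(K_{3,3})=3$.

### 3.3 Construction of the interval

We express $\theta(P)-\theta(P_0)$ through signed densities, and then bound their parameter $\delta$ from the data. The three lemmas below are proved in Appendix C.

The *edge functions* are
$$\psi_{kla}(z,z',y)=\mathbf 1_{z=k}\,\mathbf 1_{z'=l}\,\big(\mathbf 1_{y=a}-\pi_{kl}(a)\big).$$
The *vertex functions* are $\mathbf 1_{z=k}-\mu_k$ for rows and $\mathbf 1_{z'=l}-\nu_l$ for columns. A *monomial on $G$* is a product of one edge function for each edge and one vertex function for each isolated vertex.

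**Lemma 3.3.** *The function $h-\theta(P_0)$ is a linear combination of monomials on support graphs. This identity holds for all values of the classes and of the entries.*

Split the rows into halves $\mathbf i_1,\mathbf i_2$ and the columns into halves $\mathbf j_1,\mathbf j_2$.

**Lemma 3.4.** *There are rules that compute a label $\hat z_i$ from $(Y_{\mathbf i_1,\mathbf j_1},Y_{i,\mathbf j_1})$ for $i\in\mathbf i_2$, and a label $\hat z'_j$ from $(Y_{\mathbf i_1,\mathbf j_1},Y_{\mathbf i_1,j})$ for $j\in\mathbf j_2$, with the following property. Under $P_0$, the law of $(\hat z,\hat z',Y_{\mathbf i_2,\mathbf j_2})$ is within $Ce^{-cN}$ in total variation of the law obtained with the true classes.*

Now let $P\in\mathcal R$ be arbitrary. Condition on the $\sigma$-field $\mathcal F$ generated by the AHK variables of the block $\mathbf i_1\times\mathbf j_1$. Then $x_i=(\xi_i,\hat z_i)$ and $y_j=(\eta_j,\hat z'_j)$ form two independent i.i.d. samples. They are also independent of the $\zeta_{ij}$ of the block $\mathbf i_2\times\mathbf j_2$. This holds whether or not $P$ has any block structure.

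For an edge function $\psi$, put
$$X^\psi_{ij}=\psi(\hat z_i,\hat z'_j,Y_{ij}),\qquad \Delta_\psi(x_i,y_j)=\mathbb E[X^\psi_{ij}\mid\mathcal F,x_i,y_j].$$
Let $\delta$ be the largest of $N^{-1}$, the numbers $\delta(\Delta_\psi)$, and the squared conditional means of the vertex functions.

On the block $\mathbf i_2\times\mathbf j_2$, we compute the following statistics $T$:

- the sample mean of each vertex function, for which we set $v(T)=1$;
- for each $\psi$ and each $F\in\{K_{1,1},K_{1,2},K_{2,1},K_{2,2},K_{4,4},\dots,K_{J,J}\}$, the average of $\prod_{e\in E(F)}X_e^\psi$ over the copies of $F$, for which we set $v(T)=v(F)$.

Define
$$\hat\delta=N^{-1}+\max_T|T|^{2/v(T)}.$$

**Lemma 3.5.** *There is $C$ such that $P(\delta\le C\hat\delta)\ge1-\alpha$ for all $P\in\mathcal R$. Moreover, $\mathbb E_{P_0}[\hat\delta^s]\le C_sN^{-s}$ for every $s>0$.*

*Proof of Theorem 3.1.* The lower bounds follow from Theorem 2.1, once we check that $P_t\in\mathcal R_{2K}$. Under $P_t$, the probability of $Y_{ij}=a$ given the row and column variables and marks is
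$$\pi_{z_iz'_j}(a)+\sum_et_e\,a_e(i)f_e(\xi_i)\,b_e(j)g_e(\eta_j)\,\beta_{e,a}(z_i,z'_j),$$
for some functions $\beta_{e,a}$ bounded by $1$. Any function of the two classes bounded by $1$ is a $K$-mixture. Since $\sum_et_e\le1$ for small $\epsilon$, the displayed function is a $2K$-mixture.

For the upper bounds, apply Lemma 3.3 to a submatrix of the second block, with the labels $\hat z,\hat z'$. Take expectations given $\mathcal F$. The left side becomes $\theta(P)-\theta(P_0)$, because the second block is independent of $\mathcal F$. On the right side, each isolated vertex contributes a factor of at most $\delta^{1/2}$, and Proposition 3.2 bounds the rest. We obtain
$$|\theta(P)-\theta(P_0)|\le C\delta^s,\tag{3}$$
with $s=5\kappa/6$ in every case.

For $P\in\mathcal R_\Lambda$, each $\Delta_\psi$ is a $(\Lambda+1)$-mixture, so (3) holds with $s=\kappa$. It also holds with $s=\kappa$ if all support graphs are thin. It holds with $s=\kappa$ when $\kappa\le5/2$ as well, because a graph that is not thin contributes at most $\delta^{5/2}$ by Proposition 1.3(3).

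By Lemma 3.5, for a large enough $C$, the interval
$$\mathcal I_N=\big[\theta(P_0)-C\hat\delta^s,\ \theta(P_0)+C\hat\delta^s\big]$$
is honest over the relevant class. Its expected length under $P_0$ is $O(N^{-s})$. ∎

*Remark.* This interval is built for a given $P_0$, as the definition of $\mathcal L_N$ allows. It can be centered at $U_N$ by adding $|U_N-\theta(P_0)|$ to its radius. Since $\kappa\le d/2$, the order of its length is unchanged.

## 4. Applications

Let the entries be i.i.d. uniform signs under $P_0$, and let $G$ have no isolated vertex. The support graphs of the symmetrization of $\prod_{e\in E(G)}Y_e$ are exactly the copies of $G$. Hence every row of Table 1 is realized by a kernel.

**Running example A: Stars.** For $h=Y_{11}\cdots Y_{1k}$, the statistic is asymptotically Gaussian at rate $N^{-(k+1)/2}$. Yet $\mathcal L_N(P_0,\mathcal R)\asymp N^{-1}$ for every $k$. The optimal length can thus exceed the standard deviation by an arbitrarily large power of $N$.

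For $k=2$, the perturbation in the introduction has only connected support graphs, but its projection on $K_{1,0}$ has kurtosis of order $N$. The kurtosis assumption of Le Minh (2026) therefore cannot be replaced by boundedness of the entries.

**Running example B: The path.** This kernel has size $2\times2$, so
$$\mathcal L_N(P_0,\mathcal R)\asymp N^{-7/4}.$$
This exponent is not the convergence exponent of any $U$-statistic at a fixed law, since those are all multiples of $1/2$.

**A non-principal graph can set the length.** Add the kernels of the $4$-cycle and of $K_{1,4}$. The only principal support graph is the $4$-cycle, which alone would allow the length $N^{-2}$. The star has no effect on the limit distribution, but it raises the optimal length to $N^{-1}$.

**Row heterogeneity.** Under its null hypothesis, the row heterogeneity statistic of Le Minh (2024, Example B) has principal support graph $K_{1,2}$. It converges at rate $N^{-3/2}$, while $\kappa=1$. Theorem 2.1 does not affect the level of the associated test. It shows that an interval for the underlying parameter needs length of order at least $N^{-1}$ to tolerate small departures from the model.

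## 5. Conclusion

The principal degree gives the convergence rate of a $U$-statistic on an RCE matrix, and connectedness gives a Gaussian limit. The length of honest intervals is limited by a different feature of the support graphs, their cover index. At positive latent block models, this index gives the exact order over bounded mixtures for every kernel.

Over all dissociated laws, we have not determined the exact exponent when $\kappa>5/2$ and some support graph is not thin. It lies between $5\kappa/6$ and $\kappa$, and the remark after Proposition 3.2 shows that this inequality cannot be sharpened enough to close the gap. Upper bounds at laws other than block models, and unbalanced dimensions, also remain open.

## Appendix A. Proofs for Section 1

*Proof of Proposition 1.3.* (1) For the upper bounds, let $S$ be the smaller side of the non-isolated part of $G$. For the lower bound, suppose first that $G$ has an edge. A non-empty $S$ costs at least $1$. So does the empty set, since a single edge costs $1$ and two edges cost at least $1$ together. If $G$ has no edge, then $\kappa(G)=v(G)/2$.

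(2) Here $2\kappa(G)=\min_S\{2|S|+|E(G-S)|\}$. Join a source to each row vertex and each column vertex to a sink, with capacity $2$. Direct the edges of $G$ from rows to columns, with capacity $1$. The expression above is the minimum cut of this network. Integral flows correspond to subgraphs of maximum degree at most two, so the max-flow min-cut theorem gives the claim.

(3) A graph that is not thin has, on each side, three vertices of degree at least two. If $S$ lies in one side, each of the three vertices on that side either belongs to $S$ or keeps two edges. The cost is then at least $3$. If $S$ consists of one row and one column, two of the three rows keep at least one edge each, and the cost is again at least $3$. In all other cases, $|S|\ge3$. ∎

In Table 1, the cycles and complete bipartite graphs follow from part (2), and the stars from part (1). Disjoint edges follow from the additivity of (1) over components. For the path on four vertices, the best sets of size $0$, $1$ and $2$ cost $2$, $7/4$ and $2$. For a longer path, each vertex covers at most two edges, so the cost is at least $(k-1)/2$. The two neighbors of the leaves attain this value.

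## Appendix B. Proofs for Section 2

*Proof of Lemma 2.3.* We have $\theta(P_t)=\mathbb E_{P_0}[hD_t]$, where $D_t$ is the product of the densities of the $p+q+pq$ AHK variables, averaged over the marks. This is a polynomial in $t$.

Consider a term of its expansion that contains each $t_e$, $e\in E$, and each $t_v$, $v\in I$, exactly once. It places the edges in distinct cells of $[p]\times[q]$, and the isolated vertices in distinct rows or columns. The expectation of its marks factorizes over the non-isolated vertices $v$ of $G$. For a row vertex, the factor is as follows.

- If $v\notin S$, it is $1$ when all edges at $v$ are placed in the same row, and $0$ otherwise. Indeed, a non-empty proper subproduct of the signs of a group has mean zero.
- If $v\in S$, it is $t_v^r$, where $r$ is the number of rows used by the edges at $v$.

The same holds for columns. The coefficient of $\prod_xt_x$ is therefore
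$$\sum_\varphi\mathbb E_{P_0}[h\Pi^\varphi].$$
Here $\varphi$ ranges over the side-preserving maps from the vertices of $G$ to those of $K_{p,q}$ that are injective on $E$ and on $I$. The variable $\Pi^\varphi$ is the product (2) evaluated at the image indices.

Let $\varphi G$ be the image graph. Each of its edges has exactly one preimage, and so has each of its isolated vertices. By Lemma 1.1, $\Pi^\varphi\in L_2^*(\varphi G)$. The term of $\varphi$ thus vanishes unless $\varphi G$ is a support graph.

Since $\varphi$ is injective on edges, it cannot decrease degrees, so $c_{\varphi(e)}\le c_e$. It cannot increase the number of isolated vertices either. Using the set $\varphi(S)$ in (1), we get $\kappa(\varphi G)\le\kappa(G)$. If $\varphi$ is not injective, then $\varphi G$ has fewer vertices than $G$. By the choice of $G$, it is then not a support graph.

Only injective maps remain. By the symmetry of $h$, each contributes the same non-zero number $\mathbb E_{P_0}[h\Pi]$. ∎

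*Proof of Lemma 2.4.* First replace $t_v$ by $0$ for all $v\in S\cup I$. This changes only the law of the row and column variables and marks. Some Bernoulli mark is non-zero with probability at most $|S|\epsilon$. The $\chi^2$-divergence of the $\xi_i$ and $\eta_j$ from uniform variables is at most $(1+C\epsilon^2/N)^N-1$. The replacement therefore costs at most $C\epsilon$ in total variation.

The edges that meet $S$ now have no effect. Let $D$ be the likelihood ratio of all the AHK variables of the observed matrix, and let $(a',b')$ be an independent copy of the marks. Integrating the $\zeta_{ij}$ and using $1+x\le e^x$ gives
$$\mathbb E_{P_0}[D^2]\le\mathbb E\exp\Big(\sum_{e,f}Z_{ef}\Big),$$
where $e$ and $f$ range over the edges avoiding $S$, and
$$Z_{ef}=t_et_f\sum_{i,j}\Gamma_{ef}(\xi_i,\eta_j)\,a_e(i)a'_f(i)\,b_e(j)b'_f(j),\qquad\Gamma_{ef}=\int\psi_e\psi_f\,d\zeta\in[-1,1].$$

The sequence $(a_e(i)a'_f(i))_i$ is constant if the row endpoints of $e$ and $f$ are both leaves. Otherwise it consists of independent uniform signs. The same holds for the column sequence.

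Suppose that exactly $s\in\{0,1,2\}$ of these two sequences are constant. Then $c_e,c_f\ge1/2+s/4$, so $t_et_f\le\epsilon^2N^{-1-s/2}$. Given $\xi$ and $\eta$, the double sum has $L_2$-norm at most $N^{1+s/2}$, and it has degree at most two in the signs. Bonami's inequality gives $\|Z_{ef}\|_k\le k\epsilon^2$ for all integers $k\ge1$. Since $k^k/k!\le3^k$,
$$\mathbb E_{P_0}[D^2]\le1+\sum_{k\ge1}\frac{(k|E|^2\epsilon^2)^k}{k!}\le1+C\epsilon^2.$$
The Cauchy–Schwarz inequality yields $\mathbb E_{P_0}|D-1|\le C\epsilon$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 3.2

We first bound the function obtained by integrating one row vertex.

**Lemma C.1.** *Let $1\le r\le q$, $|w|\le1$ and $\delta(\Delta_i)\le\delta\le1$. Set*
$$M(y_1,\dots,y_r)=\mathbb E_x\Big[w(x)\prod_{i=1}^r\Delta_i(x,y_i)\Big].$$

- *(a) If $r=1$, then $\|M\|_2\le\delta^{1/2}$.*
- *(b) We have $\|M\|_{4r}\le\delta^{1/4}\|w\|_{4/3}$.*
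- *(c) If $r\ge2$, then $\big\|\,\|M\|_{L_2(y_1)}\big\|_{2(r-1)}\le\delta$.*
- *(d) If $r\ge2$, then $\|M\|_r\le\delta$ for even $r$, and $\|M\|_r\le\delta^{5/6}$ for odd $r$. For $\Lambda$-mixtures, $\|M\|_r\le\Lambda^{r-2}\delta$.*

*Proof.* For even $j\le J$, let $W_{i,j}(x_1,\dots,x_j)=\mathbb E_y\prod_{l\le j}\Delta_i(x_l,y)$. Then $|W_{i,j}|\le1$ and $\|W_{i,j}\|_j=t(K_{j,j},\Delta_i)^{1/j}\le\delta$. Expanding the power gives
$$\mathbb E[M^j]=\mathbb E\Big[\prod_{l=1}^jw(x_l)\prod_{i=1}^rW_{i,j}\Big].\tag{4}$$
We keep $\min(r,j)$ of the factors $W_{i,j}$ and apply Hölder's inequality. This shows that $\mathbb E[M^j]\le\delta^{\min(r,j)}$, which proves (a) and the even case of (d). For odd $r\ge3$,
$$\mathbb E|M|^r\le\big(\mathbb E[M^{r-1}]\,\mathbb E[M^{r+1}]\big)^{1/2}\le\delta^{r-1/2}\le\delta^{5r/6}.$$

For (b), take $j=4r$ in (4). Use the exponent $4/3$ for the product of the weights and $4r$ for each $W_{i,j}$. This gives $\mathbb E[M^{4r}]\le\|w\|_{4/3}^{4r}\delta^r$.

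For (c), put $s=r-1$. The same expansion gives
$$\mathbb E\|M\|_{L_2(y_1)}^{2s}\le\mathbb E\Big[\prod_{l=1}^s|W_{1,2}(x_{2l-1},x_{2l})|\prod_{i=2}^r|W_{i,2s}(x_1,\dots,x_{2s})|\Big].$$
The first product has $L_2$-norm at most $\delta^s$ by independence. So has the second, by Hölder's inequality. This proves (c).

It remains to treat mixtures with $r\ge3$. Read indices modulo $r$. For each $i$, expand all the functions except $\Delta_i$ and $\Delta_{i+1}$ as mixtures. Absorb their $x$-factors in $w$, and bound their $y$-factors by $1$. This gives $|M|\le F_i(y_i,y_{i+1})$, where $\|F_i\|_2\le\Lambda^{r-2}\delta$ by Minkowski's inequality and the case $r=2$. Hence
$$\mathbb E|M|^r\le\mathbb E\prod_iF_i(y_i,y_{i+1})\le\prod_i\|F_i\|_2.$$
The last step holds because the middle term is the trace of a product of Hilbert–Schmidt operators. ∎

*Proof of Proposition 3.2.* If $G$ is thin, we transpose it if necessary so that its row vertices have at most two non-leaf neighbors. Let $\delta'$ be $\delta^{5/6}$, $\delta$ or $\Lambda^q\delta$, according to the assertion being proved. Then $\delta\le\delta'$, and each use of Lemma C.1(d) below gives $\|M\|_r\le\delta'$. We must show that $|t(G)|\le(\delta')^{\kappa(G)}$. We may assume that $\delta'<1$, and we take all logarithms in base $1/\delta'$.

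*Step 1: An entropy identity.* Let $B$ be the set of column vertices that are not leaves. Integrating the column leaves and then the row vertices gives
$$t(G)=\mathbb E\prod_{u\in V_1(G)}M_u,\qquad M_u=\mathbb E_x\Big[w_u(x)\prod_{v\in B,\ v\sim u}\Delta_{uv}(x,y_v)\Big].$$
Here $w_u$ is the product of the functions $\mathbb E_y\Delta_{uv}(\cdot,y)$ over the leaves $v$ adjacent to $u$.

Let $Z=\mathbb E\prod_u|M_u|$, which we may assume to be positive. Let $Q$ be the law of $(y_v)_{v\in B}$ with density $\prod_u|M_u|/Z$. For $A\subseteq B$, let $D(A)$ be the relative entropy of the marginal of $Q$ on $A$ with respect to the product measure. It is finite because the density is bounded. By the definition of $D(B)$,
$$-\log Z=D(B)+\sum_u\ell_u,\qquad\ell_u=-\mathbb E_Q\log|M_u|\ge0.\tag{5}$$

*Step 2: Ordering the columns.* For disjoint sets, let $D(A\mid A')=D(A\cup A')-D(A')$. This conditional relative entropy is non-negative. Since the reference measure is a product, it is also non-decreasing in $A'$.

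Partition $B$ into blocks $B_1,B_2,\dots$ as follows. Writing $B_{<k}$ for the union of the earlier blocks, let $B_k$ maximize $D(A\mid B_{<k})/|A|$ over the non-empty $A\subseteq B\setminus B_{<k}$. Call the maximum $g_k$, and set $g(v)=g_k$ for $v\in B_k$. Since $B_k\cup B_{k+1}$ was a candidate at step $k$, we have $g_k\ge g_{k+1}$. Also $D(B)=\sum_vg(v)$.

For $A\subseteq B_k$ and $A'\subseteq B_{<k}$, we have $D(A\mid A')\le g_k|A|$. Let $F(y_A,y_{A'})\ge0$ be bounded, and let $s>0$. Apply Jensen's inequality, given $y_{A'}$, to the logarithm of $F^s$ divided by the conditional density of $y_A$ under $Q$. This gives
$$\mathbb E_Q\log F\le\mathbb E_Q\log\|F\|_{L_s(y_A)}+\frac{g_k|A|}s,\tag{6}$$
where the norm refers to the product measure.

*Step 3: The contribution of a row.* For $\tau\in(0,1)$, let $S_\tau=\{v\in B:g(v)>\tau\}$. We claim that
$$\ell_u\ge\int_0^1\min\Big\{1,\sum_{v\sim u,\ v\notin S_\tau}c_{uv}\Big\}\,d\tau.\tag{7}$$

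Let $\gamma_1\le\gamma_2$ be the two smallest values of $g$, with multiplicity, among the neighbors of $u$ in $B$, when they exist. Let $A$ be the set of those neighbors that lie in the last block they meet, and put $r=|A|$. Thus $g=\gamma_1$ on $A$. Whenever we apply Lemma C.1, the variables of earlier blocks are held fixed and their factors are absorbed in $w$. There are four cases.

*(i) The vertex $u$ has at least two leaf neighbors, or belongs to an isolated edge.* Since $\mathbb E[\bar\Delta_1^2]\le\mathbb E|\bar\Delta_1|^{4/3}\le\delta$ and $|\mathbb E\Delta|\le\delta$, we have $|M_u|\le\delta$. So $\ell_u\ge1$.

*(ii) The vertex $u$ is a leaf whose neighbor lies in $B$.* The integral in (7) equals $\frac34(1-\gamma_1)_+$. We have $\|M_u\|_{4/3}\le\delta^{3/4}$, so (6) gives $\ell_u\ge\frac34(1-\gamma_1)$.

*(iii) The vertex $u$ has exactly one leaf neighbor and at least one neighbor in $B$.* The integral equals $\frac34+\frac14(1-\gamma_1)_+$. From $|M_u|\le\|w_u\|_{4/3}\le\delta^{3/4}$, we get $\ell_u\ge3/4$. Lemma C.1(b) and (6) with $s=4r$ also give $\ell_u\ge1-\gamma_1/4$.

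*(iv) The vertex $u$ has no leaf neighbor and at least two neighbors in $B$.* The integral equals $\frac12(1-\gamma_1)_++\frac12(1-\gamma_2)_+$. If $r\ge2$, then $\gamma_1=\gamma_2$, and Lemma C.1(d) with (6) gives $\ell_u\ge1-\gamma_1$.

If $r=1$, then (6) gives
$$-\ell_u\le\mathbb E_Q\log\|M_u\|_{L_2(y_A)}+\gamma_1/2.$$
Lemma C.1(a) then yields $\ell_u\ge(1-\gamma_1)/2$. Next, let $A_2$ be the set of neighbors of $u$ in the next-to-last block they meet. Apply (6) to $F=\|M_u\|_{L_2(y_A)}$, with the set $A_2$ and $s=2|A_2|$. Lemma C.1(c) yields $\ell_u\ge1-\gamma_1/2-\gamma_2/2$.

Together with $\ell_u\ge0$, these bounds prove (7) in every case.

*Step 4: Rounding.* We have $D(B)=\sum_vg(v)\ge\int_0^1|S_\tau|\,d\tau$. By (5) and (7),
$$-\log Z\ge\int_0^1\Big(|S_\tau|+\sum_u\min\Big\{1,\sum_{v\sim u,\ v\notin S_\tau}c_{uv}\Big\}\Big)d\tau.$$
Add to $S_\tau$ every row for which the minimum equals $1$. The integrand is the cost of the resulting set in (1), so it is at least $\kappa(G)$. Hence $|t(G)|\le Z\le(\delta')^{\kappa(G)}$. ∎

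### C.2 Proofs of Lemmas 3.3 to 3.5

*Proof of Lemma 3.3.* The indicator of a configuration of classes and entries can be written as
$$\prod_i\mathbf 1_{z_i=k_i}\prod_j\mathbf 1_{z'_j=l_j}\prod_{i,j}\big(\pi_{k_il_j}(a_{ij})+\psi_{k_il_ja_{ij}}(z_i,z'_j,y_{ij})\big).$$
Expand the last product. The indicators at the endpoints of a selected edge are absorbed by its edge function. Write each remaining indicator as a constant plus a vertex function. This shows that the monomials span all functions of the configuration.

Expand $h$ in this way and group the monomials by their graph. By Lemma 1.1, the group of $G$ lies in $L_2^*(G)$, so it equals $p^G$ almost surely. Every configuration has positive probability. The group therefore vanishes identically whenever $p^G=0$. ∎

*Proof of Lemma 3.4.* By Hoeffding's inequality and a union bound, all the statements below hold under $P_0$ outside an event of probability $Ce^{-cN}$. In particular, every class has at least $cN$ members in the first block.

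For distinct $i,i',i''\in\mathbf i_1$ with classes $k,k',k''$, and for $a\in\mathcal A$, consider
$$\frac1{|\mathbf j_1|}\sum_{j\in\mathbf j_1}\big(\mathbf 1_{Y_{ij}=a}-\mathbf 1_{Y_{i'j}=a}\big)\mathbf 1_{Y_{i''j}=a}.$$
This average is within any prescribed constant of $\sum_l\nu_l(\pi_{kl}(a)-\pi_{k'l}(a))\pi_{k''l}(a)$. That number vanishes if $k=k'$. If $k\ne k'$, its values at $k''=k$ and $k''=k'$ differ by $\sum_l\nu_l(\pi_{kl}(a)-\pi_{k'l}(a))^2$, which is positive for some $a$. Thresholding the largest absolute value over $i''$ and $a$ therefore recovers the partition of $\mathbf i_1$ into classes. The same applies to $\mathbf j_1$.

Name the recovered classes so that their empirical proportions and block frequencies are closest to $(\mu,\nu,\pi)$. These names differ from the true ones by a pair $\sigma$ of permutations that preserves $(\mu,\nu,\pi)$. Assign each row of $\mathbf i_2$ to the profile $(\pi_{kl})_l$ closest to its empirical frequencies on the named classes of $\mathbf j_1$. Treat the columns likewise. If a step is undefined, output the label $1$.

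The labels obtained are the images of the true classes under $\sigma$. Define $\sigma$ to be the identity when the recovery of the first block fails. Then $\sigma$ is $\mathcal F$-measurable, so it is independent of the classes and entries of the second block. Since it preserves their joint law, the lemma follows. ∎

*Proof of Lemma 3.5.* For the first assertion, work conditionally on $\mathcal F$. Let $m',n'\asymp N$ be the dimensions of the second block, and put $R=N\delta\ge1$. We always have $\delta\le R\hat\delta$. It therefore suffices to show, for $R>1$, that $\hat\delta\ge c\delta$ with probability at least $1-CR^{-1/4}$, with constants independent of $P$. We distinguish cases according to the term that attains $\delta$, and drop the index $\psi$. In each case, Chebyshev's inequality applied to the statistic $T$ gives the conclusion.

*A vertex function.* Its sample mean satisfies $(\mathbb ET)^2=\delta$ and $\mathbb V[T]\le C/N=C\delta/R$.

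*The term $|\mathbb E\Delta|$.* The statistic of $K_{1,1}$ satisfies $|\mathbb ET|=\delta$ and
$$\mathbb V[T]\le\frac{\mathbb E[\bar\Delta_1^2]}{m'}+\frac{\mathbb E[\bar\Delta_2^2]}{n'}+\frac1{m'n'}\le\frac{C\delta^2}R.$$

*The term $t(K_{j,j},\Delta)^{1/j}$.* The statistic of $K_{j,j}$ has mean $\delta^j$. Consider two copies with $a$ common rows and $b$ common columns, and condition on the variables of these common vertices. The common cells contribute a factor in $[0,1]$. The two products over the remaining cells are independent of it and of each other, and they have the same conditional mean $V$. The covariance of the two copies is thus at most $\mathbb E[V^2]$.

Let $W(y_1,\dots,y_j)=\mathbb E_x\prod_l\Delta(x,y_l)$, so that $\|W\|_j=\delta$. Integrating the $j-a$ private rows first gives $|V|\le\Phi$, where $\Phi$ is the conditional mean of $|W|^{j-a}$ given the common columns. Hence $\mathbb E\Phi\le\delta^{j-a}$. Symmetrically, $|V|\le\Phi'$, where $\Phi'$ depends only on the common rows and $\mathbb E\Phi'\le\delta^{j-b}$. Since $\Phi$ and $\Phi'$ are independent, $\mathbb E[V^2]\le\delta^{2j-a-b}$. Disjoint copies are independent, so
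$$\mathbb V[T]\le C\sum_{(a,b)\ne(0,0)}N^{-a-b}\delta^{2j-a-b}\le\frac{C\delta^{2j}}R.$$

*The term $\mathbb E|\bar\Delta_1|^{4/3}$.* The sample mean of $|\bar\Delta_1(x_i)|^{4/3}$ has variance at most $\delta/m'$. It therefore exceeds $\delta/2$ with probability at least $1-C/R$. On that event, Jensen's inequality gives
$$D:=\frac1{m'}\sum_i\bar\Delta_1(x_i)^2\ge(\delta/2)^{3/2}.$$

Given the $x_i$, the columns of $X$ are i.i.d. vectors. Let $\beta$ be their mean and $\Sigma$ their second moment matrix, so that $|\beta|^2=m'D$. The diagonal entries of $\Sigma$ lie in $[0,1]$. Let $H$ be the Frobenius norm of its off-diagonal part. Then $\mathbb E[H^2]\le N^2t(K_{2,2},\Delta)\le R^2$, so $H\le R^{5/4}$ with probability at least $1-R^{-1/2}$.

Given the $x_i$, the statistic $T$ of $K_{1,2}$ is an ordinary $U$-statistic of order two in the columns, with mean $D$. Its conditional variance is at most
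$$C\big(N^{-3}\beta^\top\Sigma\beta+N^{-4}\|\Sigma\|_F^2\big)\le C\big(N^{-2}D(1+H)+N^{-3}+N^{-4}H^2\big).$$
On the two events above, this is at most $CR^{-1/4}D^2$. Hence $T\ge D/2$, and so $T^{2/3}\ge c\delta$, with the required probability. The term $\mathbb E|\bar\Delta_2|^{4/3}$ is treated symmetrically.

We turn to the second assertion. Since $\hat\delta\le2$, Lemma 3.4 allows us to use the true classes. Given the classes, the $X^\psi_{ij}$ are then independent, centered and bounded by $1$. The values of a vertex function have the same properties unconditionally. Each $T$ is an average of $\asymp N^{v(T)}$ distinct multilinear monomials in such variables.

A centered variable in $[-1,1]$ is the conditional mean of a uniform sign. By Jensen's inequality, replacing the variables by independent signs can only increase $\|T\|_k$. Bonami's inequality then gives $\|T\|_k\le C_kN^{-v(T)/2}$ for all $k\ge2$. There are finitely many statistics $T$, so $\mathbb E_{P_0}[\hat\delta^s]\le C_sN^{-s}$. ∎
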